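# How Good a Split Can a Linear Node Guarantee? The Weak Hypothesis Assumption for Extreme Classification Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Accuracy guarantees for learned multi-class trees assume that every node can reach a non-trivial value of a splitting objective. We ask whether the linear nodes used in practice satisfy this assumption when a flat linear classifier fits the data, and with what constant. They do, with no margin condition and no dependence on the number of labels. In dimension $d$, the best normalized value that an $M$-ary node can guarantee is $\Theta(1/d)$ for every fixed $M\ge2$, and $1-\Theta(M^{-1/\lceil d/2\rceil})$ for every fixed $d$. Between these regimes we determine it up to a factor $O(\log^2 d)$. This gives error bounds for greedy trees that need no weak learning assumption. We then extend the analysis to classes whose convex hulls are merely disjoint. There, three children always suffice, while two can fail already in $\mathbb R^3$.

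## 1. Introduction

When the label space is very large, a flat linear classifier is often replaced by a tree of small ones. Jernite, Choromanska and Sontag (2017) learn such trees with nodes of any arity $M$, by maximizing an objective $J$ that rewards balanced and pure splits. Their error bound rests on a *Weak Hypothesis Assumption*: whatever distribution reaches a node, some available split has $J$ bounded away from zero.

The assumption is not verified for their node functions, which are linear soft-max classifiers. It is unclear even in the most favorable case, where the flat classifier makes no mistakes. With $K$ labels, separating two classes gives an advantage of order only $1/K$, because the separating hyperplane may bisect all the others. An advantage this small yields no guarantee of logarithmic depth.

We therefore ask: **if the labels are linearly separable in $\mathbb R^d$, how large a value of $J$ can one $M$-ary linear node guarantee?** We call the answer, suitably normalized, the *edge* $\gamma_M(d)$. We prove that

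$$1-M^{-c/(d\ln^2(d+1))}\ \le\ \gamma_M(d)\ \le\ 1-M^{-10/d}$$

for an absolute constant $c>0$, and we find the exact order when either parameter is fixed. We also exhibit a qualitative benefit of multi-way nodes. If the classes are only pairwise separable, an edge independent of $K$ exists if and only if $M\ge3$ or $d\le2$.

Section 2 reviews earlier work and Section 3 defines the edge. Section 4 describes how our splits are built, Section 5 states the main results, and Section 6 treats pairwise separable classes. Section 7 concludes. All proofs are in the Supplementary Material.

## 2. Related Work

Kearns and Mansour (1999) analyzed top-down tree learning as boosting, and Mansour and McAllester (1999) allowed multi-way splits. The binary objective $J$ is due to Choromanska and Langford (2015). It was studied further by Choromanska et al. (2016) and extended to any arity by Jernite et al. (2017). All these analyses take the weak hypothesis as given. Guarantees without it are known in other settings, such as uniform Boolean inputs (Blanc et al., 2020) and regression functions with ridge expansions of bounded norm (Cattaneo et al., 2022).

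Daniely et al. (2012) compare trees with one leaf per label, flat linear classifiers and all-pairs classifiers. They show that these classes have increasing expressive power. They also show that a *random* division of the labels is nearly unpredictable by a hyperplane when $K\gg d$. Our question concerns the best split instead. Lemma 1 below is their simulation of a tree by a flat classifier, stated for any arity.

The closest techniques come from geometry. The radial isotropic transform (Barthe, 1998; Forster, 2002) is a standard way to remove margin assumptions (Diakonikolas et al., 2021; Alman et al., 2026). Hopkins et al. (2020) use it to locate a point with respect to 99% of a weighted family of hyperplanes using $O(d\log^2d)$ linear queries. In our terms, that corresponds to a node of arity $\exp(O(d\log^2d))$. Theorem 1(b) borrows their idea of matching the number of queries to the scale of the margins. Theorem 1(c) adapts the random sampling method of Clarkson (1988) and Clarkson and Shor (1989).

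These methods use many cuts before drawing any conclusion about a point. To our knowledge, the guarantee for a single hyperplane, the matching upper bounds, and the threshold between two and three children are new. The first needs a version of Forster's transform in which the distributions depend on the transform. The upper bound of order $1/d$ uses Reimer's (2003) theorem on union-closed families.

## 3. Background

Let $\mathcal P$ be a finitely supported distribution of examples $(x,y)\in\mathbb R^d\times[K]$, such as a weighted training set. The vector $x$ may be any fixed or learned representation of the input. Throughout,

$$n=d+1,\qquad m=\lceil d/2\rceil,$$

and in inner products we identify $x$ with $(x,1)\in\mathbb R^n$. Class $i$ has probability $q_i$, and class 1 is a most frequent one. The error of the majority label is $\mathrm{err}=1-q_1$.

**Separability.** We call $\mathcal P$ *pairwise separable* if there are vectors $w_{ij}=-w_{ji}$ such that $\langle w_{yj},x\rangle>0$ for every example $(x,y)$ and every $j\ne y$. Equivalently, the classes have disjoint convex hulls. We call $\mathcal P$ *linearly separable* if one can take $w_{ij}=w_i-w_j$. After a small perturbation, we may assume that $\langle w_{ij},x\rangle\ne0$ for all $i\neq j$ and all data points. Both properties pass to the distribution reaching any node of a tree.

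**Nodes and objective.** An *$M$-ary linear node* sends $x$ to the child $Z=\arg\max_{j\le M}\langle v_j,x\rangle$, with no ties on the data. Children may be empty. Put $p_j=\Pr(Z=j)$ and $p_{j|i}=\Pr(Z=j\mid Y=i)$. The objective of Jernite et al. and our rescaling of it are

$$J=\frac2M\sum_{i=1}^Kq_i\sum_{j=1}^M|p_j-p_{j|i}|,\qquad \tau=\frac M4J .$$

Soft-max nodes have the same supremum of $J$. Indeed, they approximate linear nodes, they are mixtures of linear nodes with Gumbel-perturbed biases, and $J$ is convex in the $p_{j|i}$.

The quantity $\tau$ is the total variation distance between the law of $(Y,Z)$ and the product of its marginals. Hence, if $Y'$ is an independent copy of $Y$ and $|\Psi|\le B$,

$$\mathbb E\,\Psi(Y,Z)-\mathbb E\,\Psi(Y',Z)\le 2B\tau. \tag{1}$$

Every split has $\tau\le1-\sum_iq_i^2\le2\,\mathrm{err}$. A guarantee that holds for all distributions must therefore scale with $\mathrm{err}$.

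**Definition 1 (Edge).** The edge of $M$-ary linear nodes in dimension $d$ is

$$\gamma_M(d)=\inf_{\mathcal P}\ \max_{\text{nodes}}\ \frac{\tau}{\mathrm{err}},$$

where the infimum is over all $K$ and all linearly separable $\mathcal P$ with $\mathrm{err}>0$. The same infimum over pairwise separable $\mathcal P$ is denoted $\gamma^{\rm pair}_M(d)$.

Both edges are nondecreasing in $M$ and nonincreasing in $d$.

**Remark 1.** The assumption of Jernite et al. also restricts the child probabilities $p_j$. We omit this side condition, since our error bounds do not need it.

## 4. Constructing Node Splits

### 4.1 Wide nodes

A wide node can be designed as a small tree.

**Lemma 1.** A tree of linear nodes with at most $M$ leaves partitions the data in the same way as some single $M$-ary linear node.

### 4.2 Random cuts after a change of coordinates

For a symmetric $n\times n$ matrix $H$, transform points $x$ and separating vectors $w$ by

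$$\hat x=\frac{e^Hx}{\|e^Hx\|},\qquad \hat w=\frac{e^{-H}w}{\|e^{-H}w\|}.$$

This preserves the sign of $\langle w,x\rangle$. The next lemma creates a margin on average, even when the averaging distributions react to the choice of $H$.

**Lemma 2.** Let $\mathcal X,\mathcal W\subset\mathbb R^n$ be finite, with $\langle w,x\rangle\neq0$ for all $w\in\mathcal W$ and $x\in\mathcal X$. Let $\mu_H$ and $\omega_H$ be distributions on $\mathcal X$ and $\mathcal W$ that depend continuously on $H$. Then for some $H$,

$$\mathbb E_{(w,x)\sim\omega_H\times\mu_H}\langle\hat w,\hat x\rangle^2\ge\frac1{2n}.$$

Let $g$ be a standard Gaussian vector and put $s_g(u)=\operatorname{sign}\langle g,u\rangle$. The *random cut* $x\mapsto s_g(\hat x)$ is a binary linear node. Its *vote* on $w$ is $s_g(\hat w)s_g(\hat x)$. By the random hyperplane identity (see Goemans and Williamson, 1995), the vote has mean

$$\kappa(w,x)=\frac2\pi\arcsin\langle\hat w,\hat x\rangle. \tag{2}$$

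Thus $\kappa$ has the sign of $\langle w,x\rangle$, and $|\kappa|\ge\frac2\pi|\langle\hat w,\hat x\rangle|$. For the matrix given by Lemma 2,

$$\mathbb E\,\kappa^2\ge\frac1{5n}. \tag{3}$$

### 4.3 From votes to the objective

Let $\mu$ and $\omega$ be finitely supported distributions with $\omega(w)=\omega(-w)$, and with $\langle w,x\rangle\ne0$ on their supports.

**Definition 2 (Certificate).** A $(\beta,\delta)$-certificate for $(\mu,\omega)$ is a random binary tree of linear nodes, together with a score $\phi_w(z)\in[-2,2]$ for each vector $w$ and leaf $z$. Writing $F(w,x)$ for the expected score of $w$ at the leaf reached by $x$, we require

$$F(w,x)\ge-\delta\ \text{ whenever }\langle w,x\rangle>0,\qquad \mathbb E_{\omega\times\mu}F\le-\beta .$$

**Lemma 3.** Let $\mathcal P$ be pairwise separable. Let $\mu$ be the law of $x$, and let $\omega$ be the law of $w_{ij}$ for $(i,j)\sim q\times q$ conditioned on $i\ne j$. Given a $(\beta,\delta)$-certificate with $\beta\ge\delta$, the leaves of some realization of its tree form a split with $\tau\ge(\beta-\delta)\,\mathrm{err}/4$.

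## 5. Theoretical Results

### 5.1 The guaranteed value of the objective

We first bound the edge from below, for narrow, intermediate and wide nodes.

**Theorem 1.** There is an absolute constant $c>0$ such that, for all $d\ge1$ and $M\ge2$:

(a) $\gamma_M(d)\ge\dfrac1{630\,n}$;

(b) $\gamma_M(d)\ge c\min\Big\{1,\dfrac{\ln M}{n\ln^2n}\Big\}$;

(c) $\gamma_M(d)\ge1-4n^6M^{-1/m}$.

A single family of distributions limits all three regimes.

**Theorem 2.** For all $d\ge1$ and $M\ge2$,

$$\gamma_M(d)\le\min\Big\{\frac{2\log_2M}{m},\ \ 1-\frac12M^{-1/m}\Big\}.$$

In this family the label reveals one of $m$ independent coordinates, and a node cannot tell which one. Counting information gives only $O(\sqrt{\log M/m})$ for the first term. To remove the square root, we spread the coordinates over many scales, which prevents a hyperplane from taking a majority vote among them.

**Corollary 1.** For fixed $M$, we have $\gamma_M(d)=\Theta(1/d)$. For fixed $d$, we have $1-\gamma_M(d)=\Theta(M^{-1/\lceil d/2\rceil})$. For all $M$ and $d$, and an absolute constant $c'>0$,

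$$1-M^{-c'/(d\ln^2n)}\le\gamma_M(d)\le1-M^{-10/d}.$$

In particular, a constant edge requires arity exponential in the dimension.

### 5.2 Error bound

The *greedy tree* of depth $D$ places at each internal node an $M$-ary linear node that maximizes $J$ for the distribution reaching it. Each leaf predicts its majority label. As in the boosting theorem of Jernite et al., several leaves may share a label.

**Theorem 3.** Let $\mathcal P$ be linearly separable and let $0<\epsilon<1$.

(a) For every $M\ge2$, the greedy tree has error at most $\epsilon$ once $D\ge\ln K/(2\gamma_M(d)^2\epsilon^2)$. Hence depth $O(d^2\epsilon^{-2}\ln K)$ suffices.

(b) For every $\delta>0$ and all $M\ge M_0(d,\epsilon,\delta)$, depth $(m+\delta)\log_MK+C(d,\epsilon,M)$ suffices.

In (b) the tree has $O(K^{\lceil d/2\rceil+\delta})$ nodes. Local maximization of $J$ thus reaches the size exponent of Clarkson's (1988) nearest-neighbor structure. By comparison, the exponent in the conditional size bound of Jernite et al. grows at least linearly with $M$, because $J\le4/M$.

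## 6. Extension to Convex Classes

Pairwise separability is the condition under which every one-versus-one problem can be solved exactly by a hyperplane. In this setting, the arity decides whether the assumption holds at all.

**Theorem 4.** We have $\gamma_M^{\rm pair}(d)>0$ if and only if $M\ge3$ or $d\le2$. More precisely:

(a) $\gamma^{\rm pair}_3(d)\ge1/(40n)$ for every $d$.

(b) For every $K$, there are $K$ equally likely, pairwise separable classes in $\mathbb R^3$ on which every binary linear node has $\tau\le5/K$.

(c) $\gamma_2^{\rm pair}(2)\ge1/2000$.

Separating the two most frequent classes always gives $\tau\ge\mathrm{err}/(K-1)$. So in (b), binary nodes are within a constant factor of the trivial guarantee, while a ternary node achieves a constant edge.

Together with Theorem 2, part (a) gives $\gamma_M^{\rm pair}(d)=\Theta(1/d)$ for every fixed $M\ge3$. The proof of Theorem 3(a) then applies to pairwise separable data, with $\gamma^{\rm pair}_M$ in place of $\gamma_M$.

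## 7. Conclusion

Linear separability implies the Weak Hypothesis Assumption for linear nodes, in the normalized form of Definition 1. We found the order of the optimal edge for fixed arity and for fixed dimension, and showed that convex classes can require a third child.

Two questions remain. Our bounds differ by a factor of up to $O(\log^2d)$ when $M$ and $d$ grow together. Also, our results establish that good splits exist, and do not show that gradient methods find them.

# Supplementary Material

## 8. Theoretical Proofs

Besides textbook facts, we use three published results.

- **Reimer (2003).** If a nonempty finite family $\mathcal F$ of finite sets is closed under unions, its members have average size at least $\frac12\log_2|\mathcal F|$.
- **McMullen (1970), in a weak form.** An $n$-polytope with $N$ facets has at most $2N^{\lfloor n/2\rfloor}$ vertices.
- **Bretagnolle and Huber (1979).** Any two distributions satisfy $1-\mathrm{TV}(P,Q)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

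### Proof of Lemma 1

If the edges on the path to a leaf carry the vectors $v^{(0)},v^{(1)},\dots$, give that leaf the vector $\sum_k\eta^kv^{(k)}$. Compare the leaf reached by $x$ with another leaf, whose path first differs at depth $k$. The difference of their scores is $a\eta^k+O(\eta^{k+1})$ with $a>0$. There are finitely many such comparisons, so one small $\eta>0$ makes all of them positive. ∎

### Proof of Lemma 2

Equip the symmetric matrices with the Frobenius inner product. Put

$$A(H)=\mathbb E_{\mu_H}\hat x\hat x^\top,\qquad B(H)=\mathbb E_{\omega_H}\hat w\hat w^\top,\qquad V=A-B.$$

The map $V$ is continuous, and $\|V\|\le2$.

Fix $x$, $w$ and $H$. The function $f(t)=\ln\|e^{tH}x\|+\ln\|e^{-tH}w\|$ is convex, since in an eigenbasis of $H$ each term is half a log-sum-exp. By Cauchy–Schwarz, $f(1)\ge\ln|\langle w,x\rangle|$. Therefore

$$\hat x^\top H\hat x-\hat w^\top H\hat w=f'(1)\ge f(1)-f(0)\ge-L,\qquad L=\max_{w,x}\ln\frac{\|w\|\|x\|}{|\langle w,x\rangle|}.$$

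Averaging gives $\langle V(H),H\rangle\ge-L$ for every $H$.

For $\eta>0$, the map $H\mapsto-V(H)/\eta$ sends the ball of radius $2/\eta$ to itself. By Brouwer's theorem it has a fixed point, at which $\|V\|^2=-\eta\langle V,H\rangle\le\eta L$. The matrix $A$ is positive semidefinite with trace one, so $1/n\le\|A\|^2\le1$. Hence

$$\mathbb E\langle\hat w,\hat x\rangle^2=\langle A,B\rangle=\|A\|^2-\langle A,V\rangle\ge\frac1n-\sqrt{\eta L}.$$

A small enough $\eta$ gives the claim. ∎

### Proof of Lemma 3

Let $G=1-\sum_iq_i^2\ge\mathrm{err}$, and put $\Psi(i,z)=\sum_{j\ne i}q_j\phi_{w_{ij}}(z)$. Averaged over the random tree, $\mathbb E\Psi(Y,Z)\ge-G\delta$ and $\mathbb E\Psi(Y',Z)\le-G\beta$. Equation (1) with $B=2$ gives $4\,\mathbb E\tau\ge G(\beta-\delta)$. ∎

### Proof of Theorem 1(a)

Set $\hat w_{ii}=0$ and define

$$\Gamma(H)=\mathbb E_{(x,y)\sim\mathcal P}\sum_jq_j\langle\hat w_{yj},\hat x\rangle .$$

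Every term is nonnegative. Apply (1) to a random cut, with $\Psi(i,z)=z\sum_{j\ne i}q_js_g(\hat w_{ij})$. Antisymmetry of $w_{ij}$ gives $\mathbb E\Psi(Y',Z)=0$. By (2), the average over $g$ of $\mathbb E\Psi(Y,Z)$ is at least $2\Gamma/\pi$. So for every $H$, some binary node has

$$\tau\ge\Gamma(H)/\pi. \tag{4}$$

*A frequent class.* Apply Lemma 2 with $x$ drawn from class 1 and $w=w_{1j}$, where $j\sim q$ is conditioned on $j\ne1$. Here $\langle\hat w,\hat x\rangle\in[0,1]$, so its mean is at least $1/(2n)$. Thus $\Gamma\ge q_1\mathrm{err}/(2n)$, and some binary node has

$$\tau\ge\frac{q_1\,\mathrm{err}}{2\pi n}. \tag{5}$$

This step uses only pairwise separability. It settles the case $q_1>1/2$.

*No frequent class.* Suppose $q_1\le1/2$. Since $w_{ij}=w_i-w_j$, the numbers $\rho_{ij}=\|e^{-H}w_{ij}\|$ form a metric on the classes. Put

$$R_i=\min_{S:\,q(S)>1/2}\ \max_{j\in S}\rho_{ij},\qquad R=\min_iR_i .$$

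These are positive and continuous in $H$. They have three properties.

1. The classes with $R_i\le2R$ have mass above $1/2$. They include the ball of radius $R$ around a class that attains the minimum.
2. For every $k$, the classes $j$ with $\rho_{jk}\ge R$ have mass at least $1/2$. Otherwise $R_k<R$.
3. We have $\rho_{ik}\le R_i+R_k$, since two sets of mass above $1/2$ intersect.

Let $\chi(t)=\min\{1,\max\{0,t\}\}$, and define distributions on the classes by

$$\lambda(i)\propto q_i\,\chi(3-R_i/R),\qquad \nu_k(j)\propto q_j\,\chi(2\rho_{jk}/R-1).$$

By properties 1 and 2, the normalizing constants are at least $1/2$. So these distributions are continuous in $H$ and bounded by $2q$.

Let $\mu_H$ draw $i\sim\lambda$ and then $x$ from class $i$. Let $\omega_H$ draw $k\sim\lambda$ and $j\sim\nu_k$, and return $w_{jk}$. Take $H$ from Lemma 2.

Every possible draw has $R_i,R_k<3R$ and $\rho_{jk}>R/2$. Property 3 then gives $\rho_{ik}\le12\rho_{jk}$, and hence $\rho_{ij}\le13\rho_{jk}$. Since $w_{jk}=w_{ik}-w_{ij}$ and $x$ has label $i$,

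$$\langle\hat w_{jk},\hat x\rangle^2\le|\langle\hat w_{jk},\hat x\rangle|\le12\langle\hat w_{ik},\hat x\rangle+13\langle\hat w_{ij},\hat x\rangle .$$

The pair $(j,k)$ is independent of $(x,i)$, and each of $i,j,k$ has law at most $2q$. Taking expectations gives $1/(2n)\le4(12+13)\Gamma$. By (4), some binary node has $\tau\ge1/(200\pi n)\ge1/(630n)$. ∎

### Proof of Theorem 1(b)

Put

$$\ell=\lceil\log_2(10n)\rceil,\qquad \alpha=\frac1{160n\ell},\qquad L=\lceil8\ln(8/\alpha)\rceil .$$

We claim that for every integer $s\ge0$, every pair $(\mu,\omega)$ as in Section 4.3 has a $(1-e^{-\alpha s},\,\alpha s/4)$-certificate of depth at most $Ls$. We use induction on $s$. For $s=0$, take no cuts and all scores zero.

Let $s\ge1$ and choose $H$ so that (3) holds. We have

$$\kappa^2\le2^{-\ell}+\sum_{k=1}^{\ell}2^{1-k}\,\mathbf 1[\kappa^2\ge2^{-k}],$$

and $2^{-\ell}\le1/(10n)$. So some $t=2^k$ satisfies

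$$\Pr_{\omega\times\mu}(\kappa^2\ge1/t)\ge\frac t{20n\ell}=8\alpha t. \tag{6}$$

*Case $t>s$.* Make two independent batches of $2s+1$ random cuts. The depth is at most $6s\le Ls$. Let $a_w$ and $a_w'$ be the majority votes of the two batches on $w$, and use the score $a_w-a_wa_w'$.

Each majority has mean $\Phi(\kappa)$, where $\Phi$ is odd and increasing, with

$$\Phi'(\kappa)=(2s+1)\binom{2s}{s}4^{-s}(1-\kappa^2)^s\ge\sqrt s\,(1-\kappa^2)^s .$$

For $\kappa^2\le1/t\le1/(s+1)$, this derivative is at least $\sqrt s/e$. Hence $\Phi(\kappa)^2\ge s/(8t)$ whenever $\kappa^2\ge1/t$.

The expected score is $F=\Phi-\Phi^2$, which is nonnegative when $\langle w,x\rangle>0$. Symmetry of $\omega$ and (6) give $\mathbb EF=-\mathbb E\Phi^2\le-\alpha s$. This proves the claim in this case.

*Case $t\le s$.* Make $Lt$ random cuts. In each resulting cell, call $w$ *resolved* if its average vote has absolute value at least $1/(2\sqrt t)$. A resolved vector gets the final score $0$ if this average is positive, and $-2$ otherwise. The resolved set is symmetric, so its mean score is $-1$.

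In each nonempty cell that has unresolved vectors, score them by attaching the certificate for $s-t$. For this certificate, condition $\mu$ on the cell and $\omega$ on the unresolved set. The total depth is at most $Ls$.

By Hoeffding's inequality, the average vote deviates from $\kappa$ by $1/(2\sqrt t)$ or more in a given direction with probability at most $e^{-L/8}\le\alpha/8$. So if $\langle w,x\rangle>0$, then

$$F(w,x)\ge-2\cdot\frac\alpha8-\frac{\alpha(s-t)}4\ge-\frac{\alpha s}4 .$$

Also, a pair with $\kappa^2\ge1/t$ is resolved with probability at least $1/2$. By (6), a random pair is resolved with probability $p\ge\alpha t$. Therefore

$$-\mathbb EF\ge p+(1-p)\big(1-e^{-\alpha(s-t)}\big)\ge1-e^{-\alpha s}.$$

This completes the induction.

Take $s=\min\{\lfloor(\log_2M)/L\rfloor,\,1/\alpha\}$. Then $1-e^{-\alpha s}\ge\alpha s/2$, and Lemmas 1 and 3 give $\gamma_M(d)\ge\alpha s/16$. Since $L=O(\ln n)$ and $1/\alpha=O(n\ln n)$, this proves (b) when $\log_2M\ge L$. For smaller $M$, (b) follows from (a). ∎

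### Proof of Theorem 1(c)

Let $\Delta\subset\mathbb R^d$ be a simplex with the data in its interior. Let $z_0$ exceed every score $\langle w_i,x\rangle$ on $\Delta$. For $S\subseteq[K]\setminus\{1\}$, define the $n$-polytope

$$Q_S=\Big\{(x,z):\ x\in\Delta,\ \max_{i\in S\cup\{1\}}\langle w_i,x\rangle\le z\le z_0\Big\}.$$

It has at most $|S|+n+2$ facets. A facet on which $z=\langle w_i,x\rangle$ is called a *lower facet*, and class $i$ *owns* it.

Perturb the $w_i$ so that exactly $n$ constraints are tight at each vertex of each $Q_S$. Then translate $\Delta$ and all the score functions slightly, so that no data point lies in a proper affine subspace spanned by projections of vertices. Neither step changes any label.

*The split.* Let $v(F)$ be the lexicographically least vertex of a face $F$. Consider the chains of faces $F_0\subset\dots\subset F_d$ in which $\dim F_k=k$, the face $F_d$ is a lower facet, and $v(F_k)\notin F_{k-1}$ for $k\geq1$. The simplices $\operatorname{conv}\{v(F_0),\dots,v(F_d)\}$ form the usual bottom-vertex triangulation of the lower facets. Let $\sigma_S(x)$ be the unique simplex whose projection contains the data point $x$.

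Each vertex lies in at most $n!$ chains. By McMullen's bound, the number of simplices is at most

$$2\,n!\,(|S|+n+2)^m\le\big(2n^4(|S|+1)\big)^m, \tag{7}$$

where we used $2\,n!\le n^n\le n^{3m}$.

A tree of linear nodes computes $\sigma_S(x)$ with one leaf per simplex. Its root finds $F_d$ by maximizing $\langle w_i,x\rangle$ over $S\cup\{1\}$. For the remaining levels, identify each face with the cone over its projection, in homogeneous coordinates, and start from $u=x$.

At a face $F$, consider its facets $F'$ that avoid $v(F)$. For each, let $f_{F'}$ be a linear functional that vanishes on $F'$ and equals 1 at $v(F)$. Move to the $F'$ that minimizes $f_{F'}(u)$, and replace $u$ by $u-f_{F'}(u)v(F)$, which lies in $F'$. Along each path, $u$ is a linear function of $x$, so every decision is a linear node. General position excludes ties. By Lemma 1, a single linear node with the arity in (7) realizes this split.

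*Conflicts.* Say that class $i$ *conflicts* with a simplex if one of its vertices $(x,z)$ has $\langle w_i,x\rangle>z$. The label of a data point $x$ either owns the facet containing $\sigma_S(x)$ or conflicts with $\sigma_S(x)$. Class 1 never conflicts.

Fix a data point $x$. Draw $r+1$ classes independently from $q$ conditioned on $i\ne1$. Let $S^+$ be the set of all the draws, and $S$ the set of the first $r$.

At most $n^2$ constraints are tight at some vertex of $\sigma_{S^+}(x)$. Deleting any other constraint leaves the polytope unchanged near these vertices. The faces in the chain then keep their affine hulls, and each $v(F_k)$ remains a local lexicographic minimum of its face. By convexity it remains the global one. So such a deletion does not change the simplex of $x$.

By exchangeability of the draws, $\Pr(\sigma_S(x)\ne\sigma_{S^+}(x))\le n^2/(r+1)$. If the last draw conflicts with $\sigma_S(x)$, these two simplices differ. Hence the classes in conflict with $\sigma_S(x)$ have expected $q$-mass at most $\mathrm{err}\cdot n^2/(r+1)$.

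For the split $Z=\sigma_S(x)$ we have

$$1-\tau=\sum_{i,z}\min\{\Pr(Y=i,Z=z),\,q_ip_z\}\le\sum_zp_z\,q\big(\{\text{classes present in }z\}\big).$$

The owner of a facet has mass at most $q_1$. Averaging over $S$ therefore gives

$$\mathbb E\tau\ge\mathrm{err}\,\Big(1-\frac{n^2}{r+1}\Big).$$

If $M^{1/m}\ge2n^4$, take $r+1=\lfloor M^{1/m}/(2n^4)\rfloor\ge M^{1/m}/(4n^4)$, which is allowed by (7). Otherwise the asserted bound is negative. ∎

### Proof of Theorem 2

By monotonicity in the dimension, we may assume $d=2m-1$.

*The distribution.* Let $\Lambda=10m$, and let $B$ and $L$ be large integers. For $a\in[m]$, draw $k_a\in[L]$ and $u_a\in[B]$ uniformly, all independently. Set

$$\theta_a=\Lambda^{k_a}(1+u_a/B),\qquad x=(\theta_1,\dots,\theta_m,\ \theta_2^2-\theta_1^2,\dots,\theta_m^2-\theta_1^2).$$

Let $A$ be the least index that maximizes $u_a$. The label is $Y=(A,k_A,u_A)$, so $\mathrm{err}\ge1-1/L$.

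Give class $(a,k,u)$ the score

$$\theta_1^2-\big(\theta_a-\Lambda^k(1+u/B)\big)^2+\eta\Big(u-\frac a{m+1}\Big).$$

This is affine in $x$. The subtracted square vanishes exactly for the $m$ classes $(a,k_a,u_a)$. For small $\eta>0$ these classes beat all others, and the last term selects $Y$ among them. So the distribution is linearly separable.

Fix any $M$-ary linear node. We may assume that its weight vectors are distinct. All $o(1)$ terms below refer to $B,L\to\infty$ and are uniform in the node.

*One monomial decides each comparison.* The difference between the scores of two children is a nonzero polynomial

$$c_0+\sum_a(c_a\theta_a+c_a'\theta_a^2).$$

Let $k'$ be an independent copy of $k=(k_1,\dots,k_m)$. Consider the $4m+1$ *nominal sizes*

$$|c_0|,\quad|c_a|\Lambda^{k_a},\quad|c_a|\Lambda^{k'_a},\quad|c'_a|\Lambda^{2k_a},\quad|c'_a|\Lambda^{2k'_a}\qquad(a\in[m]).$$

Call $(k,k')$ *generic* if, for every pair of children, any two nonzero entries of this list differ by a factor of at least $\Lambda$.

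The base-$\Lambda$ logarithm of the ratio of two such entries is a constant plus a nonzero integer linear form in $(k,k')$. It lies in $(-1,1)$ with probability at most $2/L$. So $(k,k')$ is generic with probability $1-O(M^2m^2/L)$.

Suppose $(k,k')$ is generic, and take any data point whose $a$-th exponent is $k_a$ or $k_a'$ for each $a$. The absolute value of each monomial lies between one and four times its nominal size. Since $\Lambda>8m$, the monomial of largest nominal size determines the sign of the polynomial. In particular, the chosen child does not depend on $u$.

Let $\tilde Z=h(k)$ be the child chosen when the exponents are $k$ and $u=(1,\dots,1)$. Then $\Pr(Z\ne\tilde Z)=o(1)$. Let $\tau_a$ be the total variation distance between the law of $(k_a,\tilde Z)$ and the product of its marginals. The pair $(A,u_A)$ is independent of $k$, and $\Pr(A=a)\to1/m$. Hence

$$\tau=\frac1m\sum_a\tau_a+o(1). \tag{8}$$

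*The second bound.* The $k_a$ are independent, so $\sum_aI(k_a;\tilde Z)\le I(k;\tilde Z)\le\ln M$. The inequalities of Bretagnolle–Huber and Jensen give

$$\frac1m\sum_a(1-\tau_a)\ge\frac1{2m}\sum_ae^{-I(k_a;\tilde Z)}\ge\frac12M^{-1/m}.$$

*The first bound.* Given $(k,k')$ and $b\in\{0,1\}^m$, let $k(b)_a$ be $\max(k_a,k_a')$ if $b_a=1$, and $\min(k_a,k'_a)$ otherwise. Put $f(b)=h(k(b))$. For uniform $b$, let $T_a$ be the total variation distance between the laws of $f(b)$ given $b_a=0$ and given $b_a=1$.

Write $P_{a,t}$ for the law of $\tilde Z$ when the $a$-th exponent is $t$. Convexity of total variation, used twice, gives

$$\tau_a\le\mathbb E\,\mathrm{TV}(P_{a,k_a},P_{a,k_a'})\le\mathbb E\,T_a. \tag{9}$$

The second inequality holds because a fair choice between two independent uniform values is again uniform.

Fix a generic $(k,k')$. We claim that each cell $\mathcal F=f^{-1}(j)$ is closed under the coordinatewise maximum $b\vee b'$. The nominal size of a monomial at $b\vee b'$ is the larger of its sizes at $b$ and at $b'$. So the dominant monomial at $b\vee b'$ is also dominant at one of $b$ and $b'$. Its sign is the sign of its coefficient. Thus, if child $j$ beats another child at both $b$ and $b'$, it does so at $b\vee b'$. This proves the claim.

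Let a nonempty cell $\mathcal F$ have probability $p_{\mathcal F}$. Put $\pi_a^{\mathcal F}=\Pr(b_a=1\mid\mathcal F)$ and $S=\{a:\pi^{\mathcal F}_a<1/2\}$. Fixing the bits outside $S$ leaves a union-closed family on $S$. Apply Reimer's theorem to each such family and average. With $b$ uniform on $\mathcal F$ and entropy measured in bits,

$$\sum_{a\in S}\pi^{\mathcal F}_a\ge\frac12\,\mathrm{Ent}(b_S\mid b_{[m]\setminus S})\ge\frac12\big(\log_2|\mathcal F|-(m-|S|)\big)=\frac12\big(|S|+\log_2p_{\mathcal F}\big).$$

Hence $\sum_a(\frac12-\pi_a^{\mathcal F})_+\le\frac12\log_2(1/p_{\mathcal F})$. By Bayes' rule, $T_a=4\sum_{\mathcal F}p_{\mathcal F}(\frac12-\pi^{\mathcal F}_a)_+$. Therefore

$$\sum_aT_a\le2\sum_{\mathcal F}p_{\mathcal F}\log_2\frac1{p_{\mathcal F}}\le2\log_2M .$$

Non-generic pairs contribute $o(1)$ to (9). Combining (8) and (9), and letting $B,L\to\infty$, completes the proof. ∎

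### Proof of Corollary 1

The first two statements follow from Theorem 2 and parts (a) and (c) of Theorem 1.

For the uniform upper bound, put $y=(\log_2M)/m$. If $y\le1/4$, then $1-2y\ge2^{-4y}$. If $y\ge1/4$, then $2^{-1-y}\ge2^{-5y}$. In both cases Theorem 2 gives $1-\gamma_M(d)\ge M^{-5/m}\ge M^{-10/d}$.

For the uniform lower bound, suppose first that $M^{1/m}\ge16n^{12}$. Then Theorem 1(c) gives $\gamma_M(d)\ge1-M^{-1/(2m)}$. Otherwise $\ln M=O(n\ln n)$, and Theorem 1(b) gives $\gamma_M(d)\ge c'\ln M/(d\ln^2n)$. Now use $t\ge1-e^{-t}$. ∎

### Proof of Theorem 3

Follow a random example down the tree. Let $Q_t$ be the vector of class proportions at the node it reaches at depth $t$, and let $\tau_t$ be the value of the split there. Then $(Q_t)$ is a martingale, so the error $\epsilon_t=\mathbb E(1-\max_iQ_t(i))$ is nonincreasing. By the definition of the edge,

$$\tau_t\ge\gamma_M(d)\big(1-\max_iQ_t(i)\big).$$

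**(a)** The chain rule for mutual information, Pinsker's inequality and Jensen's inequality give

$$\ln K\ge\sum_{t<D}2\,\mathbb E\tau_t^2\ge2D\gamma_M(d)^2\epsilon_D^2 .$$

**(b)** Put $\eta=4n^6M^{-1/m}$ and $\xi=\epsilon/8$. Take $M$ large enough that $\ln(1/\eta)>4/\xi$. Then $\gamma_M(d)\ge1-\eta\ge1/2$.

Write $\mathbb E_t$ for expectation given the node at depth $t$. Define

$$\tau_{t,i}=\tfrac12\mathbb E_t|Q_{t+1}(i)-Q_t(i)|,\qquad V_t^2=\sum_i\tau_{t,i}^2,\qquad R_t=\frac{Q_{t+1}(Y)}{Q_t(Y)}.$$

Then $\tau_t=\sum_i\tau_{t,i}$. Orthogonality of martingale increments gives $\sum_t\mathbb EV_t^2\le1$. Direct calculation gives

$$\mathbb E_t[1/R_t\mid Y]\le1,\qquad \mathbb E_t\big[\min(1,1/R_t)\mathbf 1_{Y=i}\big]=Q_t(i)-\tau_{t,i}.$$

Sum the second identity over all classes except a most frequent one. By the edge bound, the result is at most $\eta+V_t$. Call time $t$ *light* if $Q_t(Y)\le\eta$. On this event the omitted class contributes at most $\eta$, so

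$$\mathbb E\big[\min(1,1/R_t)\mathbf 1_{t\text{ light}}\big]\le2\eta+\mathbb EV_t. \tag{10}$$

*The true label becomes frequent.* For every $R>0$,

$$\ln R\ge\ln(1/\eta)-\eta^{-1}\min(1,1/R)-1/R. \tag{11}$$

This follows from $\ln z\le z$, treating $R\ge1$ and $R<1$ separately.

Let $D_0$ be the least integer with $D_0\ge\eta^{-2}$ and $D_0(\ln(1/\eta)-4/\xi)>\ln(K/\xi)$. Put

$$W=\sum_{t<D_0}\Big(\eta^{-1}\min(1,1/R_t)\mathbf 1_{t\text{ light}}+1/R_t\Big).$$

By (10) and Cauchy–Schwarz, $\mathbb EW\le3D_0+\sqrt{D_0}/\eta\le4D_0$. So with probability at least $1-2\xi$, both $W\le4D_0/\xi$ and $Q_0(Y)\ge\xi/K$ hold. On this event, some $t<D_0$ is not light. Otherwise, summing (11) would give $Q_{D_0}(Y)>1$.

Given $Y$, the process $1/Q_t(Y)$ is a nonnegative supermartingale. Apply the maximal inequality from the first time that is not light. It follows that, with probability at least $1-3\xi$, we have $Q_t(Y)\ge\xi\eta$ for all $t\ge D_0$.

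*The frequent labels are separated.* Let $t\ge D_0$. Since $\tau_{t,i}\le Q_t(i)$, the classes with $Q_t(i)<\xi\eta$ contribute at most $3\xi$ to $\mathbb E\tau_t$. There are at most $1/(\xi\eta)$ other classes, so

$$\mathbb E\tau_t\le3\xi+\mathbb EV_t/\sqrt{\xi\eta}.$$

Among the $\lceil1/(\xi^3\eta)\rceil$ levels starting at $D_0$, one has $\mathbb EV_t^2\le\xi^3\eta$. At that level, $\epsilon_t\le2\,\mathbb E\tau_t\le8\xi=\epsilon$.

Finally, $\ln(1/\eta)-4/\xi=(\ln M)/m-O_{d,\epsilon}(1)$, which is at least $(\ln M)/(m+\delta)$ for large $M$. This gives the stated depth. ∎

### Proof of Theorem 4

The first sentence of the theorem follows from (a)–(c) by monotonicity.

**(a)** Take $\mu$ and $\omega$ as in Lemma 3, and choose $H$ so that (3) holds. Make two independent random cuts, with votes $a_w$ and $a_w'$, and use the score $a_w-a_wa_w'$. Then $F=\kappa-\kappa^2$. By symmetry of $\omega$, this is a $(1/(5n),0)$-certificate. So some pair of cuts gives four cells with $\tau\ge\mathrm{err}/(20n)$.

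Now apply the second cut on only one side of the first. The two choices of side give two trees with three leaves each. The value $\tau$ is a sum of nonnegative contributions from the cells, and each of the four cells appears in one of these trees. So one of the trees has $\tau\ge\mathrm{err}/(40n)$. Lemma 1 turns it into a ternary node.

**(b)** In this part we use ordinary inner products in $\mathbb R^3$. Let $v_i=(1,i,i^2)$, and choose generic points $a_i$, so that the lines $a_i+\mathbb Rv_i$ are pairwise disjoint. Let class $i$ be uniform on the points $a_i\pm2^kv_i$ with $k\in[L]$. The classes have disjoint convex hulls.

Any three of the $v_i$ are linearly independent. By compactness, there is $c_0>0$ such that every unit vector $v$ has $|\langle v,v_i\rangle|\ge c_0$ for all but at most two classes.

Consider a node that tests whether $\langle v,x\rangle>b$, and a class $i$ that is not one of the two exceptions. Write its points as $a_i+\sigma2^k\operatorname{sign}(\langle v,v_i\rangle)v_i$ with $\sigma=\pm1$. We compare the node with the test $\sigma2^k>b$, which does not depend on $i$.

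Put $b'=\max(1,|b|)$. There is a constant $C\geq1$, depending only on the lines, with two properties:

- If $2^k\ge Cb'$, both tests succeed exactly when $\sigma=1$.
- If $2^k\le b'/C$, both tests succeed exactly when $b<0$.

So the tests disagree for at most $2\log_2C+1$ values of $k$. Let $p^*$ be the success probability of the comparison test. All but two classes have $|p_{1|i}-p^*|=O(1/L)$, uniformly in the node. Therefore

$$\tau=\sum_iq_i|p_{1|i}-p_1|\le2\sum_iq_i|p_{1|i}-p^*|\le\frac4K+O(1/L).$$

Take $L$ large enough.

**(c)** If $q_1\ge0.01$, Equation (5) gives $\tau\ge\mathrm{err}/(600\pi)\ge\mathrm{err}/2000$. So suppose $q_1<0.01$.

Rotate the plane so that the data points have distinct first coordinates. Choose a vertical strip that leaves mass between $0.05$ and $0.06$ on each side. If either boundary line gives a split with $\tau\ge0.001$, we are done.

Otherwise, the classes with no point to the left of the strip have total mass at most $0.02$, because each contributes at least $0.05q_i$ to $\tau$. The same holds on the right. The remaining classes have mass at least $0.96$. Their convex hulls are disjoint and cross the strip, so they are ordered from bottom to top within it.

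Divide this order into a lower and an upper group, each of mass at least $0.47$. A line separating the two classes adjacent to the division separates the two groups inside the strip. Let $Z=1$ above this line and $Z=-1$ below it. Let $\sigma_i$ be $1$ on the upper group, $-1$ on the lower group, and $0$ on all other classes.

For $\Psi(i,z)=\sigma_iz$, we have

$$\mathbb E\Psi(Y,Z)\ge0.96-2(0.12)=0.72,\qquad \mathbb E\Psi(Y',Z)\le\Big|\sum_iq_i\sigma_i\Big|\le0.06 .$$

Equation (1) gives $\tau\ge0.33$. ∎
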